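# Measurable Value Functions in Multistage Stochastic Programming: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate value function of a multistage stochastic program is an essential infimum over a class of policies. It is determined only up to a null set, which depends on the past decisions. Dommel and Pichler showed that a jointly measurable version exists for every class if the objective is Hölder continuous.

We replace this assumption by a condition which is necessary and sufficient. For an arbitrary Borel objective, every class has a universally measurable version if and only if the conditional costs satisfy a resampling inequality. The only obstruction is a Cantor family of policies in which no member can be replaced by the others. For all normal integrands and all bounded objectives of Baire class one, the same condition characterizes the existence of Borel versions into which policies may be substituted. This last statement fails at the next level of the Borel hierarchy.

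The criterion covers objectives with jumps, and it reduces to an explicit inequality for inventory tariffs. For Hölder objectives the value function keeps the exponent and the constant.

**Keywords:** Multistage stochastic optimization · essential infimum · measurable versions

**Classification:** 90C15, 90C39, 28A05

## 1 Introduction

Dynamic programming splits a multistage stochastic program into subproblems, which are linked by value functions. These functions are integrated and evaluated at random decisions, so they have to be jointly measurable in observations and decisions. Fixed charges, shortfall probabilities and stepped tariffs all lead to discontinuous objectives, for which this is not evident.

Dommel and Pichler [5] define the value function as an essential infimum of conditional expectations over an arbitrary class of policies. Their main result [5, Theorem 4.2] assumes that the objective is locally Hölder continuous in the decisions with exponent $\alpha$, uniformly in the observations. It provides a Borel version at stage $t$ which is Hölder continuous with exponents below $\alpha/(t+2)$. The present paper determines exactly which Borel objectives admit measurable versions for every class.

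Most earlier work concerns the class of all adapted policies, subject to scenariowise constraints. Rockafellar and Wets [16] and Evstigneev [7] treat normal integrands under compactness assumptions. Pennanen, Perkkiö and Rásonyi [15] and Pennanen and Perkkiö [14] relax these to recession conditions. Bertsekas and Shreve [2] obtain lower semianalytic value functions in Borel models. These results use the structure of the class, and they may apply to that particular class even when our criterion fails.

For arbitrary classes, the strongest statement we know follows from two classical tools. One is the conditional expectation of normal integrands, cf. Bismut [3] and Dynkin and Evstigneev [6]. The other is their essential supremum, cf. Valadier [19] and Balder [1]. Applied to the negative of the objective, they give a Borel version whenever the objective is *upper* semicontinuous in the past decisions and has an integrable majorant. We recover this sufficient condition as a special case and go beyond it. We are not aware of an earlier necessary and sufficient condition.

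Our proof rests on the theorems of Mycielski [12, 13] on perfect independent sets, combined with measurable selection. The passage from an uncountable to a perfect configuration adapts an argument known for $G_\delta$ relations, cf. Shelah [18] and Kubiś [10]. The example which limits the Borel statement uses a covering of an uncountable square by continuous functions, as in Kubiś and Vejnar [11].

**Outline.** Sections 2 and 3 introduce the setting, the notions of a version and the objectives for which Borel versions are obtained. Section 4 proves the main result, Theorem 4.2. It also shows that, once randomization is allowed, the criterion is needed even for compact classes if policies are to be substituted. Section 5 treats Hölder objectives, objectives with jumps and inventory tariffs.

## 2 Mathematical setting

### 2.1 Informal description

Fix a stage $t$. Write $u$ for the decisions already taken and $w$ for the remaining ones. For a class $\mathcal U$ of future policies, the value function should satisfy

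$$
v_t(X_{:t},u)=\operatorname*{ess\,inf}_{W\in\mathcal U}\mathbb E\big(v(X,u,W)\mid X_{:t}\big). \tag{2.1}
$$

The objective $v=\mathbf 1\{u\ne w\}$ displays two difficulties.

1. If $\mathcal U$ is a nonmeasurable set of constants, then (2.1) is the indicator function of its complement.
2. If $\mathcal U=[0,1]$, then (2.1) vanishes at every $u\in[0,1]$. For a uniformly distributed past decision, however, the right-hand side equals $1$. Substitution thus gives the wrong value.

We shall see that every failure of measurability is caused by a copy of this example.

### 2.2 Mathematical exposition

Let $X=(X_0,\dots,X_T)$ be a process with Polish state spaces. We work on its path space $\mathcal X$ with law $P$. The history $Y:=X_{:t}=(X_0,\dots,X_t)$ takes values in $\mathcal Y$ and has law $Q$. Let $K(y,\cdot)$ be a regular conditional distribution of $X$ given $Y=y$, concentrated on $\{x: x_{:t}=y\}$.

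An integral is understood to be $+\infty$ unless the positive part of the integrand is integrable. Every essential infimum is the infimum of a countable subfamily, cf. [8, Appendix A.5]. A map is *universally measurable* if it is measurable for the completion of every Borel probability measure. We write $C=\{0,1\}^{\mathbb N}$ for the Cantor space and $\kappa$ for the fair coin-tossing measure on $C$.

For a Polish space $E$, the space $L^0(Q;E)$ is Polish under the metric $d(f,g)=\int\min(1,d_E(f,g))\,dQ$. We abbreviate $L:=L^0(Q;[-\infty,\infty])$. Inequalities in $L$ hold almost surely, and the order is a closed relation.

The next lemma is classical, cf. Cohn [4]. It applies to $P$ as well as to $Q$.

**Lemma 2.1.** *Let $(S,\mathcal S)$ be a measurable space. A map $F\colon S\to L^0(Q;E)$ is measurable if and only if there is a $\mathcal B(\mathcal Y)\otimes\mathcal S$-measurable function $f$ with $f(\cdot,s)=F(s)$ a.s. for every $s$. If $S$ is standard Borel, then $F$ is universally measurable if and only if it has a universally measurable representative $f$.*

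*Proof.* If $f$ exists, then the distance of $F(s)$ from any fixed element is measurable in $s$ by Fubini's theorem. This suffices, as $L^0$ is separable.

Conversely, let $(e_i)$ be a dense sequence of Borel functions, and let $i(n,s)$ be the first index with $d(e_i,F(s))<2^{-n}$. Then $e_{i(n,s)}\to F(s)$ a.s. Define $f(y,s):=\lim_n e_{i(n,s)}(y)$ where the limit exists, and give $f$ a fixed value elsewhere.

Applied to the universal $\sigma$-algebra, this proves one direction of the last assertion. For the other, let $\mu$ be a probability measure on $S$. A universally measurable $f$ agrees $Q\otimes\mu$-a.e. with a Borel function, so $F$ agrees $\mu$-a.e. with a Borel map. ∎

## 3 General objectives and policy classes

Throughout, the objective is a Borel function

$$
v\colon \mathcal X\times\mathbb R^m\times\mathbb R^k\to[-\infty,\infty].
$$

We fix Borel sets $\mathcal H\subset L^0(Q;\mathbb R^m)$ of *past policies* and $\mathcal W\subset L^0(P;\mathbb R^k)$ of *future policies*. A *class* is any subset $\mathcal U\subset\mathcal W$.

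The standard choice for $\mathcal W$ is the set of all nonanticipative policies, whose decision at stage $i$ is a function of $X_{:i}$. The standard choices for $\mathcal H$ are the constants $\mathbb R^m$ and the set of all nonanticipative policies.

### 3.1 Versions of the value function

Lemma 2.1, applied to the identity, provides representatives $U(y)$ and $W(x)$ which are Borel in $(y,U)$ and $(x,W)$. Hence

$$
j(y,u,W):=\int v\big(x,u,W(x)\big)\,K(y,dx)
$$

is Borel. By the same lemma, the conditional cost

$$
J(U,W):=j\big(\cdot,U(\cdot),W\big)=\mathbb E\big(v(X,U,W)\mid Y=\cdot\,\big)
$$

is a Borel map $\mathcal H\times\mathcal W\to L$. It does not depend on the representatives.

**Definition 3.1 (Versions).** The *value* of the class $\mathcal U$ is

$$
\mathbf v_{\mathcal U}(U):=\operatorname*{ess\,inf}_{W\in\mathcal U}J(U,W),\qquad U\in\mathcal H,
$$

where the empty infimum is $+\infty$. A *version* is a function $f$ on $\mathcal Y\times\mathcal H$ with $f(\cdot,U)=\mathbf v_{\mathcal U}(U)$ a.s. for every $U\in\mathcal H$. A *pathwise version* is a function $v_t$ on $\mathcal Y\times\mathbb R^m$ with

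$$
v_t\big(\cdot,U(\cdot)\big)=\mathbf v_{\mathcal U}(U)\quad\text{a.s. for every }U\in\mathcal H .
$$

*Remark 3.2.* For $\mathcal H=\mathbb R^m$ both notions coincide with the one in [5]. For larger $\mathcal H$, a pathwise version also gives the correct value after a policy is substituted. The decisions may be split at any position. The choice $u=u_{:t}$ gives the value after the decision at stage $t$, and $u=u_{:t-1}$ gives the value before it.

### 3.2 Limits of normal integrands

Borel versions will be obtained for decreasing limits of normal integrands. Past and future decisions may first undergo separate Borel changes of coordinates.

**Definition 3.3 ($\sigma$-normal objectives).** The objective $v$ is *$\sigma$-normal* if it is the decreasing limit of functions

$$
v^n(x,u,w)=h_n\big(x,\varphi(x,u),\psi(x,w)\big)
$$

with the following properties:

1. $\varphi$ and $\psi$ are Borel maps into Polish spaces $E$ and $E'$;
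2. each $h_n$ is Borel and bounded from below, and $h_n(x,\cdot,\cdot)$ is lower semicontinuous for every $x$;
3. $v^1\le\max(v,0)+\ell(x)$ for some integrable $\ell\colon\mathcal X\to[0,\infty)$.

**Proposition 3.4.** *Let $\ell\colon\mathcal X\to[0,\infty)$ be integrable. The objective is $\sigma$-normal in each of the following cases:*

- *(a) $v(x,\cdot,\cdot)$ is lower semicontinuous for all $x$;*
- *(b) $v\le\ell$, and $\{v(x,\cdot,\cdot)<c\}$ is an $F_\sigma$ set for all $x$ and all real $c$, as is the case for functions of Baire class one;*
- *(c) $v\le\ell$, and $v(x,\cdot,w)$ is upper semicontinuous for all $x$ and $w$.*

*Proof.* In case (a) take $h_n=\max(v,-n)$ in the original coordinates.

For (b) recall that a Borel set with $\sigma$-compact sections is a countable union of Borel sets with compact sections (Saint Raymond [17], cf. [9, Theorem 35.46]). For rational $c$ we thus have $\{v<c\}=\bigcup_iA_{c,i}$, where the sets $A_{c,i}$ are Borel with closed $x$-sections. Consider the functions equal to $\min(c,\ell(x))$ on $A_{c,i}$ and to $\ell(x)$ elsewhere. They are bounded from below and lower semicontinuous in the decisions, and their infimum is $v$. Enumerate them and let $h_n$ be the minimum of the first $n$.

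In case (c) the set $\{v<c\}$ has open sections in $u$. By the Kunugui–Novikov theorem [9, Theorem 28.7], it is therefore the union of sets

$$
A_{c,i}=\{(x,u,w): u\in O_i,\ (x,w)\in B_{c,i}\},
$$

where $(O_i)$ is a countable base and each $B_{c,i}$ is Borel. These sets are closed in the coordinates $\varphi=(\mathbf 1_{O_i}(u))_i$ and $\psi=(\mathbf 1_{B_{c,i}}(x,w))_{c,i}$, so the construction from (b) applies. ∎

## 4 The value process

### 4.1 Existence of measurable versions

We first give a name to the configuration from Section 2.1.

**Definition 4.1 (Diagonal).** A *diagonal* is a continuous map $s\mapsto(U_s,W_s,G_s)$ from $C$ to $\mathcal H\times\mathcal W\times L$ such that

$$
J(U_s,W_r)\ge G_s\iff r\ne s. \tag{4.1}
$$

In words, after the past policy $U_s$ only the continuation $W_s$ undercuts the benchmark $G_s$ with positive probability. Our main result says that this is the only obstruction.

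**Theorem 4.2 (Characterization of measurable value functions).** *For every Borel objective $v$ the following are equivalent.*

- *(i) The value of every class has a universally measurable version.*
- *(ii) For every i.i.d. sequence $(U^n,W^n)_{n\ge0}$ of random elements of $\mathcal H\times\mathcal W$, drawn on an auxiliary probability space, the* resampling inequality
$$
\inf_{n\ge1}J(U^0,W^n)\le J(U^0,W^0) \tag{4.2}
$$
*holds with probability one.*
- *(iii) There is no diagonal.*

*If $v$ is $\sigma$-normal, they are also equivalent to each of the following.*

- *(iv) Every class $\mathcal U$ contains a countable class $\mathcal U_0$ with $\mathbf v_{\mathcal U}(U)=\mathbf v_{\mathcal U_0}(U)$ for all $U\in\mathcal H$.*
- *(v) The value of every class has a pathwise version which is measurable with respect to $\mathcal B(\mathcal Y)\otimes\mathcal B(\mathbb R^m)$.*

The proof uses two known theorems, which we state first.

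**Theorem 4.3 (Mycielski [12, 13]).** *Let $F$ be a Borel subset of a Polish space and let $R\subset F\times F$ be Borel. Assume that either*

- *(a) $R$ has full $\nu\otimes\nu$-measure for a nonzero, finite, atomless measure $\nu$ on $F$, or*
- *(b) $F$ is a nonempty Polish space without isolated points and $R$ is a dense $G_\delta$ set.*

*Then $F$ contains a homeomorphic copy of $C$ in which all pairs of distinct points belong to $R$.*

Case (b) is also [9, Theorem 19.1]. Case (a) is usually stated for Lebesgue measure. It transfers by the isomorphism theorem for measures [9, Theorem 17.41], since every uncountable Borel set contains a copy of $C$.

**Theorem 4.4 (Jankov–von Neumann, cf. [9, Theorems 18.1 and 21.10]).** *Let $B$ be a Borel subset of a product of two standard Borel spaces. Its projection $A$ onto the first factor is universally measurable, and there is a universally measurable map on $A$ whose graph lies in $B$.*

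*Proof of Theorem 4.2.* Write $z=(U,W,G)$ for the points of $Z:=\mathcal H\times\mathcal W\times L$, and consider the Borel sets

$$
R:=\{(z,z')\in Z^2: J(U,W')\ge G\},\qquad D:=\{z\in Z:(z,z)\notin R\}.
$$

Any copy of $C$ in $D$ whose pairs of distinct points belong to $R$ is a diagonal. Consequently, (iii) implies that

$$
(\nu\otimes\nu)(R)=1\ \Longrightarrow\ \nu(D)=0 \tag{4.3}
$$

for every probability measure $\nu$ on $Z$. Indeed, if $R$ has full measure, then every atom $z$ of $\nu$ satisfies $(z,z)\in R$. The restriction of $\nu$ to $D$ is thus atomless. If it were nonzero, Theorem 4.3(a) would give a diagonal.

**(i) ⇒ (iii).** Suppose there is a diagonal. Choose a set $B\subset C$ which is not $\kappa$-measurable and put $\mathcal U:=\{W_r:r\in B\}$. By (4.1),

$$
\{s\in C:\mathbf v_{\mathcal U}(U_s)\ge G_s\}=C\setminus B .
$$

Hence $\mathbf v_{\mathcal U}$ is not universally measurable, and (i) fails by Lemma 2.1.

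**(iii) ⇒ (i).** Fix a class $\mathcal U$ and a probability measure $\mu$ on $\mathcal H$. By Lemma 2.1 it suffices to show that $\mathbf v_{\mathcal U}$ agrees $\mu$-a.e. with a Borel map.

Consider the functions $(y,U)\mapsto j(y,U(y),W)$ for $W\in\mathcal U$. Their essential infimum with respect to $Q\otimes\mu$ is the infimum over a countable class $\mathcal U_0\subset\mathcal U$. The map $G:=\mathbf v_{\mathcal U_0}$ is Borel. By Fubini's theorem,

$$
\mathcal U^*:=\{W\in\mathcal W: J(U,W)\ge G(U)\text{ for }\mu\text{-a.e. }U\}
$$

is a Borel set containing $\mathcal U$. Let $A$ be the projection onto $\mathcal H$ of the Borel set

$$
\{(U,W)\in\mathcal H\times\mathcal U^*: J(U,W)\not\ge G(U)\}.
$$

Suppose that $\mu(A)>0$. After discarding a null set, Theorem 4.4 gives a Borel set $A_0\subset A$ of positive measure and a Borel map $\tau\colon A_0\to\mathcal U^*$ with $J(U,\tau(U))\not\ge G(U)$ on $A_0$. Let $\nu$ be the image of $\mu(\cdot\mid A_0)$ under $U\mapsto(U,\tau(U),G(U))$. Then $\nu(D)=1$. As $\tau$ takes values in $\mathcal U^*$, Fubini's theorem also gives $(\nu\otimes\nu)(R)=1$. This contradicts (4.3).

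Thus $\mu(A)=0$. For $U\notin A$ we have

$$
G(U)\le\mathbf v_{\mathcal U^*}(U)\le\mathbf v_{\mathcal U}(U)\le\mathbf v_{\mathcal U_0}(U)=G(U),
$$

which proves (i).

**(ii) ⇒ (iii).** Given a diagonal, draw $s_0,s_1,\dots$ independently from $\kappa$. Almost surely $s_n\ne s_0$ for all $n\ge1$, and then $\inf_{n\ge1}J(U_{s_0},W_{s_n})\ge G_{s_0}$. Now (4.2) gives $J(U_{s_0},W_{s_0})\ge G_{s_0}$, contrary to (4.1).

**(iii) ⇒ (ii).** Let $\pi$ be the law of $(U^0,W^0)$ and $\pi_2$ the law of $W^0$. The function

$$
g(y,U):=\inf\big\{c\in\mathbb Q:\ \pi_2\{W: j(y,U(y),W)<c\}>0\big\}
$$

is Borel. Put $G(U):=g(\cdot,U)\in L$.

For fixed $(y,U)$ we have $j(y,U(y),W)\ge g(y,U)$ for $\pi_2$-a.e. $W$, and $\inf_{n\ge1}j(y,U(y),W^n)=g(y,U)$ almost surely. Fubini's theorem gives, for every $U$,

$$
J(U,W)\ge G(U)\ \text{ for }\pi_2\text{-a.e. }W,\qquad \inf_{n\ge1}J(U,W^n)=G(U)\ \text{ a.s.} \tag{4.4}
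$$

By the first statement, the image $\nu$ of $\pi$ under $(U,W)\mapsto(U,W,G(U))$ satisfies $(\nu\otimes\nu)(R)=1$. Hence $J(U^0,W^0)\ge G(U^0)$ almost surely by (4.3). As $U^0$ is independent of $(W^n)_{n\ge1}$, the second statement in (4.4) yields (4.2).

**(iv) ⇒ (v) ⇒ (i).** Under (iv), the function

$$
v_t(y,u):=\inf_{W\in\mathcal U_0}j(y,u,W) \tag{4.5}
$$

is a Borel pathwise version. Any Borel pathwise version gives the Borel version $f(y,U)=v_t(y,U(y))$.

**(iii) ⇒ (iv) for $\sigma$-normal $v$.** We first find a Polish topology on $D$ for which $R\cap D^2$ is a $G_\delta$ set. By Lemma 2.1, the map

$$
z\mapsto\big(\varphi(X,U),\psi(X,W)\big)\in L^0(P;E)\times L^0(P;E')
$$

is Borel. A Borel subset of a Polish space carries a finer Polish topology which makes a given Borel map into a Polish space continuous [9, Theorems 13.1 and 13.11]. We equip $D$ with such a topology.

Let $J^n$ be the conditional cost of $v^n$. Then $J^n(U,W)\downarrow J(U,W)$ a.s. To see this, fix $y$ with $\int\ell\,dK(y,\cdot)<\infty$. If the positive part of $v$ has infinite integral along $(U,W)$, all terms equal $+\infty$. Otherwise monotone convergence applies, by property 3 of Definition 3.3.

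On $D^2$ define

$$
\Delta_n(z,z'):=\int\big(\arctan G-\arctan J^n(U,W')\big)^+dQ .
$$

Suppose that $(z_i,z_i')\to(z,z')$. Every subsequence has a further subsequence along which $\varphi(X,U_i)$, $\psi(X,W_i')$ and $G_i$ converge almost surely. Along it, Fatou's lemma for $K(y,\cdot)$ gives $\liminf_iJ^n(U_i,W_i')\ge J^n(U,W')$ a.s. The reverse Fatou lemma for $Q$ then gives $\limsup_i\Delta_n(z_i,z_i')\le\Delta_n(z,z')$. Hence $\Delta_n$ is upper semicontinuous, and

$$
R\cap D^2=\bigcap_{n,i\ge1}\{\Delta_n<1/i\}
$$

is a $G_\delta$ set.

Now suppose that (iv) fails for $\mathcal U$. We construct $z_\alpha=(U_\alpha,W_\alpha,G_\alpha)$ with $W_\alpha\in\mathcal U$ by recursion over the countable ordinals $\alpha<\omega_1$. The class $\{W_\beta:\beta<\alpha\}$ is countable, so there is $U_\alpha\in\mathcal H$ with

$$
\mathbf v_{\mathcal U}(U_\alpha)\ne G_\alpha:=\inf_{\beta<\alpha}J(U_\alpha,W_\beta).
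$$

Since $\mathbf v_{\mathcal U}(U_\alpha)\le G_\alpha$, some $W_\alpha\in\mathcal U$ satisfies $J(U_\alpha,W_\alpha)\not\ge G_\alpha$. Thus

$$
z_\alpha\in D\quad\text{and}\quad(z_\alpha,z_\beta)\in R\ \text{ for }\beta<\alpha. \tag{4.6}
$$

In particular, the points $z_\alpha$ are distinct.

Let $F$ consist of those points of $D$ all of whose neighborhoods contain uncountably many $z_\alpha$. This set is closed. By second countability, only countably many $z_\alpha$ lie outside $F$. Hence $F$ is nonempty, and each of its nonempty relatively open subsets contains uncountably many $z_\alpha$. In particular, $F$ has no isolated points.

Given two such subsets $O$ and $O'$, choose $z_\beta\in O'$ and then $z_\alpha\in O$ with $\alpha>\beta$. By (4.6), $R$ meets $O\times O'$. So $R\cap F^2$ is a dense $G_\delta$ set in $F^2$, and Theorem 4.3(b) gives a diagonal. This contradicts (iii) and completes the proof. ∎

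### 4.2 Substituting policies

*Remark 4.5 (Analytic classes).* A class which violates (i) cannot be analytic. Indeed, for nonempty $\mathcal U$ and Borel $A\subset\mathcal Y$,

$$
\int_A\arctan\mathbf v_{\mathcal U}(U)\,dQ=\min_{(W_n)\in\mathcal U^{\mathbb N}}\int_A\arctan\inf_nJ(U,W_n)\,dQ .
$$

If $\mathcal U$ is analytic, the usual projection argument (cf. [2]) shows that this function of $U$ has analytic strict sublevel sets. As $A$ runs through a countable generating algebra, these integrals define a continuous injection, hence a Borel embedding, of $L$ into $\mathbb R^{\mathbb N}$. So the value of an analytic class has a universally measurable version for every Borel objective.

The value process $v_t(X_{:t},U)$ requires a pathwise version, and here regularity of the class does not help. If the decision maker can randomize, the criterion is necessary even for compact classes.

**Theorem 4.6 (Compact classes).** *Let $X_0$ have law $\kappa$ and be independent of $(X_1,\dots,X_T)$, and suppose that $v$ does not depend on $x_0$. Let $\mathcal H$ and $\mathcal W$ consist of all nonanticipative policies. If there is a diagonal, then the value of some class which is compact in $L^0$ has no universally measurable pathwise version.*

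*Consequently, for $\sigma$-normal $v$, conditions (i)–(v) hold if and only if the value of every compact class has a universally measurable pathwise version.*

*Proof.* Split $X_0$ into its odd digits $S$ and its even digits $X_0'$. The process $X':=(X_0',X_1,\dots,X_T)$ has law $P$ and is independent of $S$. We identify $Y$ with $(S,Y')$, where $Y':=X'_{:t}$.

Given a diagonal, put $\mathcal U:=\{W_r(X'):r\in C\}$. This class is a continuous image of $C$ and hence compact. The conditional law of $X'$ given $Y$ is $K(Y',\cdot)$, and $v$ ignores $x_0$. Therefore

$$
J\big(U,W_r(X')\big)=j\big(Y',U(Y),W_r\big)\quad\text{a.s. for all }U\in\mathcal H,\ r\in C. \tag{4.7}
$$

Choose representatives $U_s(y)$ and $G_s(y)$ which are Borel in $(s,y)$. For $U_s$ we apply Lemma 2.1 stage by stage, so that the decision at stage $i$ depends only on $(s,x_{:i})$. Then $U_s(Y')$ and $U_{S+a}(Y')$ belong to $\mathcal H$ for all $s,a\in C$, where addition is digitwise modulo $2$.

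Suppose that $v_t$ is a universally measurable pathwise version. The set

$$
N:=\big\{(b,s,y)\in C\times C\times\mathcal Y:\ v_t\big((b,y),U_s(y)\big)<G_s(y)\big\}
$$

is universally measurable. We compute its measure under $\kappa\otimes\kappa\otimes Q$ in two ways.

First fix $s$. By (4.7), $v_t(Y,U_s(Y'))\le j(Y',U_s(Y'),W_s)$ a.s. By (4.1), the right-hand side is smaller than $G_s(Y')$ with positive probability. Every $s$-section of $N$ thus has positive measure, and so has $N$.

Next fix $a$. For each $r$, the variable $S+a$ is independent of $Y'$ and a.s. different from $r$. Hence (4.1) gives

$$
j\big(Y',U_{S+a}(Y'),W_r\big)\ge G_{S+a}(Y')\quad\text{a.s.}
$$

Taking the essential infimum over $r$ and using (4.7), we obtain $(S,S+a,Y')\notin N$ a.s. The map $(b,a)\mapsto(b,b+a)$ preserves $\kappa\otimes\kappa$, so integration over $a$ shows that $N$ is null.

This contradiction proves the first assertion. The second follows from Theorem 4.2. ∎

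### 4.3 Sharpness of the Borel statement

By Proposition 3.4, the second part of Theorem 4.2 covers bounded objectives whose strict sublevel sets are $F_\sigma$. It fails for $G_\delta$ sublevel sets, even without randomness. In particular, "universally measurable" cannot be replaced by "Borel" in (i).

**Example 4.7.** Let $X$ be deterministic and $\mathcal H=\mathcal W=\mathbb R$, and regard $C$ as a subset of $\mathbb R$. Let $\theta_n\colon C\to C$ be the components of a homeomorphism $C\to C^{\mathbb N}$. In the spirit of [11], take $v:=\mathbf 1_B$ for the $F_\sigma$ set

$$
B:=\{(u,w)\in C^2:\ u=w,\text{ or }w=\theta_n(u)\text{ or }u=\theta_n(w)\text{ for some }n\}.
$$

A diagonal would satisfy $v(U_s,W_r)=\mathbf 1\{r\ne s\}$. The maps $s\mapsto U_s$ and $s\mapsto W_s$ would then be injective, and $B$ would have full measure for a product of two atomless probability measures. But $B$ is a countable union of graphs and transposed graphs, and hence null. So (i)–(iii) hold.

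Now choose distinct points $w_\alpha\in C$, $\alpha<\omega_1$, recursively such that $\{w_\beta:\beta<\alpha\}\subset\{\theta_n(w_\alpha):n\in\mathbb N\}$. This is possible because one component can always be left free. The set

$$
A:=\{u:\ \inf_\alpha v(u,w_\alpha)=1\}
$$

contains every $w_\alpha$. If it were Borel, it would carry an atomless probability measure $\mu$. For each $\alpha$, all but countably many points of $A$ lie in $\bigcup_n\theta_n^{-1}(w_\alpha)$. Each $w_\alpha$ would thus be an atom of one of the measures $\mu\circ\theta_n^{-1}$, which together have only countably many atoms. Hence the value function of the class $\{w_\alpha:\alpha<\omega_1\}$ is not Borel, and (iv) and (v) fail.

## 5 Specific objective functions

We now turn to conditions which can be read off the objective. The results of Sections 5.1 and 5.2 hold for all $\mathcal H$ and $\mathcal W$.

### 5.1 Hölder continuous objectives

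A modulus of continuity passes to the value function without loss. The argument is the familiar one for conditional expectations of Lipschitz integrands, cf. [14, Theorem 4].

**Proposition 5.1.** *Let $\delta>0$ and let $\rho\colon[0,\delta]\to[0,\infty)$ satisfy $\rho(r)\to0$ as $r\to0$. Suppose that*

$$
v(x,u,w)\le v(x,u',w)+\rho(\|u-u'\|)\quad\text{whenever }\|u-u'\|\le\delta. \tag{5.1}
$$

*Then (i)–(v) hold, and the value of every class has a Borel pathwise version satisfying the same inequality in $u$.*

*Proof.* Choose a countable $\mathcal U_0\subset\mathcal U$ which attains the essential infimum of $j(\cdot,u',W)$ over $\mathcal U$ for every $u'\in\mathbb Q^m$. Define $v_t$ by (4.5). Inequality (5.1) passes to $j$ and to $v_t$.

Fix $W\in\mathcal U$. For $y$ outside one null set, $v_t(y,u')\le j(y,u',W)$ holds for all rational $u'$. For these $y$ and every $u$,

$$
v_t(y,u)\le j(y,u,W)+2\rho(\|u-u'\|)
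$$

whenever $u'$ is rational and close to $u$. Letting $u'\to u$ gives $\mathbf v_{\mathcal U_0}(U)\le J(U,W)$ for all $U$. This proves (iv), which implies the other conditions for every Borel objective. ∎

With $\rho(r)=c\,r^\alpha$ this contains [5, Theorem 4.2] and replaces the exponents below $\alpha/(t+2)$ by $\alpha$. For $0<\alpha\le1$, the objective $v=\|u\|^\alpha$ shows that no larger exponent is possible.

Smoothness without any uniformity does not suffice. The effect is related to [14, Counterexample 5].

**Example 5.2.** Let $t=0$ and $T=1$, let $X_0$ be deterministic and $X_1$ standard exponential, and let $\mathcal H$ and $\mathcal W$ contain the constants. The objective

$$
v=(u-w)^2\exp\big(x_1-(u-w)^2x_1\big)
$$

is nonnegative and real analytic. For constant policies, $J(u,w)=\mathbf 1\{u\ne w\}$. So there is a diagonal with $G_s=1$.

### 5.2 Objectives with jumps

The next theorem allows arbitrary Borel features $\varphi$ of the past decisions. It also allows jumps in one scalar aggregate $q$, such as a stock level, at positions which may depend on the future decisions.

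**Theorem 5.3.** *Let*

$$
v(x,u,w)=h\big(x,\varphi(x,u),q(x_{:t},u),w\big),
$$

*where $\varphi$ is Borel with values in a Polish space $E$, $q$ is Borel and real-valued, and $h$ is Borel with $h\le\ell(x)$ for an integrable $\ell\colon\mathcal X\to[0,\infty)$. Denote by $h^-(x,p,a,w)$ and $h^+(x,p,a,w)$ the upper limits of $h(x,p',a',w)$ as $(p',a')\to(p,a)$ with $a'<a$ and $a'>a$, respectively. Assume that $h$ is upper semicontinuous in $p$ and that*

$$
\lambda h^-+(1-\lambda)h^+\le h \tag{5.2}
$$

*for some weights $\lambda=\lambda(x_{:t},a)\in[0,1]$, where $0\cdot(-\infty)=0$. Then (i)–(iii) hold. If $v$ is $\sigma$-normal, so do (iv) and (v).*

*Proof.* Suppose there is a diagonal. By Fubini's theorem, almost every $y$ satisfies $j(y,U_s(y),W_r)\ge G_s(y)$ for $\kappa\otimes\kappa$-a.e. $(s,r)$. Moreover, for $y$ in a set of positive measure, the set $\{s:j(y,U_s(y),W_s)<G_s(y)\}$ has positive $\kappa$-measure. Fix $y$ with both properties and with $\int\ell\,dK(y,\cdot)<\infty$, and put $u_s:=U_s(y)$.

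For some rational $b$, the set $\{s:j(y,u_s,W_s)<b\le G_s(y)\}$ has positive measure. Theorem 4.3(a) gives an uncountable subset $B$ with

$$
j(y,u_r,W_r)<b\le j(y,u_s,W_r)\quad\text{for distinct }s,r\in B. \tag{5.3}
$$

Put $a_s:=q(y,u_s)$ and $p_s:=\varphi(\cdot,u_s)$. The latter belongs to the separable metric space $M:=L^0(K(y,\cdot);E)$.

Assume first that uncountably many $s\in B$ share the same value $a_s$. By separability there are $r$ and $s_i\ne r$ among them with $p_{s_i}\to p_r$. Along a subsequence the convergence holds $K(y,\cdot)$-a.s. Upper semicontinuity and the reverse Fatou lemma give

$$
b\le\limsup_ij(y,u_{s_i},W_r)\le j(y,u_r,W_r),
$$

contrary to (5.3).

Otherwise we may pass to an uncountable subset of $B$ on which the $a_s$ are distinct. For each member $O$ of a countable base of $M$, the set $\{a_s:p_s\in O\}\subset\mathbb R$ has only countably many points which are isolated from the left or from the right. Choose $r\in B$ such that $a_r$ is not such a point for any $O$. Then there are sequences $s_i^\pm$ in $B\setminus\{r\}$ with $a_{s_i^-}\uparrow a_r$, $a_{s_i^+}\downarrow a_r$ and $p_{s_i^\pm}\to p_r$ almost surely under $K(y,\cdot)$. Put

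$$
f^\pm(x):=\limsup_i v\big(x,u_{s_i^\pm},W_r(x)\big).
$$

By (5.3) and the reverse Fatou lemma, $\int f^\pm dK(y,\cdot)\ge b$. In particular, both functions are integrable. Further, $f^\pm(x)\le h^\pm(x,p_r(x),a_r,W_r(x))$ almost surely. With $\lambda=\lambda(y,a_r)$, inequality (5.2) gives

$$
b\le\int\big(\lambda f^-+(1-\lambda)f^+\big)\,dK(y,\cdot)\le j(y,u_r,W_r),
$$

again contrary to (5.3). So there is no diagonal, and Theorem 4.2 applies. ∎

*Remark 5.4.* Take $\varphi(x,u)=u$ and let $h$ be independent of $a$. Together with Proposition 3.4(c), this recovers the upper semicontinuous case described in the introduction.

**Example 5.5 (Shortfall probabilities).** Let

$$
v=c(x,u,w)+\mathbf 1\{q(x_{:t},u)<r(x,w)\},
$$

where $c$, $q$ and $r$ are real-valued Borel functions and $c$ is bounded and continuous in $(u,w)$. In general, $v$ is not upper semicontinuous in $u$. However, (5.2) holds with $\lambda=0$. Moreover, $v$ is lower semicontinuous in the coordinates $(u,q)$ and $(w,r)$, and hence $\sigma$-normal. The value of every class therefore has a Borel pathwise version.

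### 5.3 Inventory tariffs

Condition (5.2) is necessary in the following model. An amount $u$ is ordered in advance, the demand $X_1$ is observed, and a correction $w$ is made. The final stock is charged according to a tariff $g$.

**Corollary 5.6.** *Let $t=0$ and $T=1$, and let $X_1$ be real-valued, atomless and independent of $X_0$. Let $\mathcal H$ contain the constants and let $\mathcal W=L^0(P;\mathbb R)$. Suppose that $v=g(u+w-x_1)$, where $g$ is bounded and has one-sided limits everywhere. Then each of (i)–(v) is equivalent to the existence of a single $\lambda\in[0,1]$ with*

$$
\lambda\,g(z-)+(1-\lambda)\,g(z+)\le g(z)\quad\text{for all }z\in\mathbb R. \tag{5.4}
$$

*Proof.* The function $g$ has at most countably many discontinuities and is thus of Baire class one. By Proposition 3.4(b), $v$ is $\sigma$-normal. Sufficiency of (5.4) follows from Theorem 5.3 with $q=u$ and constant $\varphi$.

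For necessity, let $\Gamma\subset\mathbb R^2$ be the convex hull of the vectors

$$
\big(g(z-)-g(z),\ g(z+)-g(z)\big),\qquad z\in\mathbb R.
$$

If $\Gamma$ misses $(0,\infty)^2$, the separation theorem gives a nonzero linear functional with nonnegative coefficients which is nonpositive on $\Gamma$. After normalization this is (5.4).

So if (5.4) fails for every $\lambda$, there is a finite convex combination $\bar g(a):=\sum_ip_i\,g(a+z_i)$ with $\bar g(0)<\min(\bar g(0-),\bar g(0+))$. Choose $b$ and $\varepsilon>0$ with

$$
\bar g(0)<b\le\bar g(a)\quad\text{for }0<|a|\le\varepsilon .
$$

As $X_1$ is atomless, some function $\zeta$ of $X_1$ has the law $\sum_ip_i\delta_{z_i}$. For $s$ in a Cantor subset of $[0,\varepsilon]$ put

$$
U_s:=s,\qquad W_s:=X_1+\zeta-s,\qquad G_s:=b.
$$

Then $J(U_s,W_r)=\bar g(s-r)$, so this is a diagonal. ∎

The shortage charge $\mathbf 1\{z<0\}$ satisfies (5.4) with $\lambda=0$. A step tariff which takes the mean of its two limits at every jump satisfies it with $\lambda=1/2$, although it is neither upper nor lower semicontinuous. The tolerance charge $\mathbf 1\{|z|>1\}$ violates it, since the jump at $-1$ forces $\lambda=0$ and the jump at $1$ forces $\lambda=1$.

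## 6 Summary

A Borel objective admits universally measurable value functions for all policy classes exactly if its conditional costs satisfy the resampling inequality, or equivalently if there is no diagonal. For $\sigma$-normal objectives, this condition reduces every class to a countable one and yields Borel value functions into which policies may be substituted. With randomization, it is necessary for substitution even when only compact classes are considered.

The criterion covers the Hölder and the upper semicontinuous case, extends to objectives with moving jumps, and is explicit for inventory tariffs. Outside the $\sigma$-normal case, Borel versions may fail to exist although the criterion holds. We leave open whether it then still provides universally measurable pathwise versions along random past policies.

## References

[1] E. J. Balder. An extension of the essential supremum concept with applications to normal integrands and multifunctions. *Bull. Austral. Math. Soc.*, 27:407–418, 1983.

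[2] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[3] J.-M. Bismut. Intégrales convexes et probabilités. *J. Math. Anal. Appl.*, 42:639–673, 1973.

[4] D. L. Cohn. Measurable choice of limit points and the existence of separable and measurable processes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 22:161–165, 1972.

[5] P. Dommel and A. Pichler. Foundations of multistage stochastic programming. arXiv:2102.07464, 2021.

[6] E. B. Dynkin and I. V. Evstigneev. Regular conditional expectations of correspondences. *Theory Probab. Appl.*, 21:325–338, 1976.

[7] I. V. Evstigneev. Measurable selection and dynamic programming. *Math. Oper. Res.*, 1:267–272, 1976.

[8] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, second edition, 2004.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

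[10] W. Kubiś. Perfect cliques and $G_\delta$ colorings of Polish spaces. *Proc. Amer. Math. Soc.*, 131:619–623, 2003.

[11] W. Kubiś and B. Vejnar. Covering an uncountable square by countably many continuous functions. *Proc. Amer. Math. Soc.*, 140:4359–4368, 2012.

[12] J. Mycielski. Independent sets in topological algebras. *Fund. Math.*, 55:139–147, 1964.

[13] J. Mycielski. Algebraic independence and measure. *Fund. Math.*, 61:165–169, 1967.

[14] T. Pennanen and A.-P. Perkkiö. Dynamic programming in convex stochastic optimization. arXiv:2203.17107, 2022.

[15] T. Pennanen, A.-P. Perkkiö and M. Rásonyi. Non-convex dynamic programming and optimal investment. arXiv:1504.01903, 2015.

[16] R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.*, 6:170–187, 1976.

[17] J. Saint Raymond. Boréliens à coupes $K_\sigma$. *Bull. Soc. Math. France*, 104:389–400, 1976.

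[18] S. Shelah. Borel sets with large squares. *Fund. Math.*, 159:1–50, 1999.

[19] M. Valadier. Multi-applications mesurables à valeurs convexes compactes. *J. Math. Pures Appl.*, 50:265–297, 1971.
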